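\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\inv}{\mathrm{INV}}

\begin{document}
\title{Verifying One Component at a Time: A Short Proof of the Non-asymptotic Bounds for Anomaly Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem of certifying, with a fixed number of adaptively chosen probes, that a homogeneous multi-component system has no anomaly is revisited. Kartik, Nayyar and Mitra gave converse and achievability bounds for this problem in terms of the quantiles of an i.i.d.\ sum. A short, self-contained proof of their theorem is provided, with explicit constants. The components are cleared in turn, so that the only loss is the overshoot of a random walk. Like the original argument, the proof uses an exponential moment of the log-likelihood ratio. Two supplementary results show that this moment is necessary for the theorem in its full range, and that it can be dropped when the false-alarm level stays away from one.
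\end{abstract}

\section{Introduction}
Suppose that an agent must certify that none of the $M$ components of a system is anomalous. It has $N$ noisy probes, and it may choose the target of each probe after seeing the earlier results. A safe system must be certified with probability at least $1-\epsilon$. Subject to this, an unsafe system should be certified as rarely as possible.

For systems whose components are statistically alike, Kartik, Nayyar and Mitra \cite[Theorem 2]{knm} bounded the optimal error from both sides by quantiles of a single i.i.d.\ sum. Most of their work goes into achievability. Their agent always probes the most suspicious component. They split the resulting confidence level into an i.i.d.\ sum and a divergence involving the posterior. The divergence is then controlled through a potential that couples all $M$ components. This takes separate lemmas for balanced and unbalanced posteriors, a Taylor expansion that yields an unspecified contraction factor, and an induction.

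We observe that the posterior need not be kept balanced along the way. The agent can probe the first component until the evidence in its favor reaches a threshold, then move to the second, and so on. Evidence is wasted only when a threshold is overshot, and each overshoot concerns a single random walk.

This paper makes three contributions. First, we prove both bounds from the likelihood-ratio identity, convexity and one quadratic drift computation; the whole proof is in Section \ref{sec:proof}. Second, we obtain closed-form constants for the logarithmic term, which were left open in \cite{knm}. Third, we examine heavy-tailed log-likelihood ratios, which the statement in \cite{knm} admits but its proof does not cover. The appendices serve only this last purpose.

\subsection{Related Work}
Active hypothesis testing goes back to Chernoff \cite{chernoff}. The fixed-horizon formulation used here is from \cite{knm,knm2}, and the proof in \cite{knm} is the only earlier proof of the theorem that we know. We take from \cite{knm} the observation that the total log-likelihood ratio of a safe system has a strategy-independent law. Our converse is a condensed form of theirs, which builds on the strong converse in \cite{poly}. The simplification lies in achievability.

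Our strategy is a series of one-sided versions of Wald's sequential test \cite{wald}. Testing components by separate sequential tests is an established idea. Cohen, Zhao and Swami \cite{czs} use it to minimize an expected cost, and Malloy and Nowak \cite{mn} use it in high-dimensional testing. Here it is run against a hard deadline and compared with a quantile converse.

Overshoot bounds that are uniform in the threshold are classical; see Lorden \cite{lorden} and Chang \cite{chang}. Supermartingales are also a known tool for controlling overshoots, as in \cite[Appendix A]{dw}. Lemma \ref{lem:over} is an estimate of this kind, and we prove it directly.

\subsection{Notation}
Logarithms are natural. Probability and expectation under hypothesis $j$ are written $\Py_j$ and $\E_j$, with the strategy left implicit. For a random variable $W$ and an event $E$, we write $\E[W;E]$ for $\E[W\mathbf{1}_E]$. For $0<p<1$, the $p$-quantile of $W$ is $q=\inf\{z:\Py[W\le z]\ge p\}$. It satisfies
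\begin{equation}\label{quant}
\Py[W<q]\le p\le\Py[W\le q].
\end{equation}

\section{Problem Formulation}
There are $M\ge2$ components. The unknown hypothesis $X$ equals $0$ if the system is \emph{safe}, and equals $j\in\{1,\dots,M\}$ if component $j$ is the anomalous one. The prior enters through $\tilde\rho(j)\doteq\Py[X=j\mid X\ne0]$, which is positive for each $j$.

At each time $n=1,\dots,N$, the agent picks a component $U_n$ using the past data and, if it wishes, independent randomness. It then observes $Y_n$. Given $X$, $U_n$ and the past, $Y_n$ has density $p_1$ if $U_n=X$ and density $p_0$ otherwise, with respect to a $\sigma$-finite measure $\nu$. The system is \emph{homogeneous}: the same two densities serve for all components. After time $N$, the agent makes a possibly randomized declaration.

\begin{definition}
Let $A$ be the event that the system is declared safe. The \emph{correct-verification} and \emph{incorrect-verification} probabilities are
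\begin{equation*}
\psi_N\doteq\Py_0[A],\qquad \phi_N\doteq\sum_{j=1}^M\tilde\rho(j)\Py_j[A].
\end{equation*}
\end{definition}

For a false-alarm level $0<\epsilon<1$, the quantity of interest is
\begin{equation}\tag{P1}\label{opt}
\phi_N^*\doteq\inf\{\phi_N:\psi_N\ge1-\epsilon\},
\end{equation}
where the infimum runs over all selection and inference strategies.

\section{Main Results}
The bounds are expressed through the following quantities.

\begin{definition}
Let $\ell_n\doteq\log(p_0(Y_n)/p_1(Y_n))$. The evidence for component $j$ and the total evidence at time $n$ are
\begin{equation*}
Z_n(j)\doteq\sum_{k\le n:\,U_k=j}\ell_k,\qquad S_n\doteq\sum_{k=1}^n\ell_k=\sum_{j=1}^MZ_n(j).
\end{equation*}
Further, let $\mu(s)\doteq\E_0e^{s\ell_1}$, and let
\begin{equation*}
d\doteq-\frac1M\sum_{j=1}^M\log\big(M\tilde\rho(j)\big)\ge0
\end{equation*}
be the divergence of the uniform distribution from $\tilde\rho$.
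\end{definition}

We keep the standing assumption of \cite{knm}.

\begin{assumption}\label{ass}
The function $\log(p_0/p_1)$ has a finite second moment under both $p_0$ and $p_1$, and $D\doteq\E_0\ell_1>0$.
\end{assumption}

Under $\Py_0$, each $Y_n$ has conditional density $p_0$ whatever the agent does. Hence the $\ell_n$ are i.i.d., with a law that does not depend on the strategy. Let $\inv_N$ be the quantile function of $S_N/M+d$ under $\Py_0$. This is the function of the same name in \cite{knm}.

\subsection{Non-asymptotic Bounds for Homogeneous Systems}

\begin{theorem}\label{thm}
Let $N\ge1$, $0<\epsilon<1$ and $\eta>1$, and put $\delta\doteq\epsilon/\eta$. If $\epsilon+\delta<1$, then
\begin{equation}\label{conv}
-\log\phi_N^*\le\inv_N(\epsilon+\delta)+\log\frac1\delta.
\end{equation}
For every $s>0$ with $\mu(s)<\infty$,
\begin{equation}\label{ach}
-\log\phi_N^*\ge\inv_N(\epsilon-\delta)-\frac1s\log\frac{b^2}{\delta}-d,
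\end{equation}
where $b\doteq(\mu(s)-1)/(\mu(s/2)-1)$.
\end{theorem}

Both $\epsilon$ and $\eta$ may vary arbitrarily with $N$. Inequality \eqref{conv} is the converse in \cite[Theorem 2]{knm}. Inequality \eqref{ach} gives the achievability bound there, which with the big-O term written out reads
\begin{equation}\label{bigO}
-\log\phi_N^*\ge\inv_N\Big(\epsilon-\frac\epsilon\eta\Big)-K\Big(1+\log\frac\eta\epsilon\Big)
\end{equation}
for a constant $K$ independent of $N$, $\epsilon$ and $\eta$.

\subsection{Heavy-tailed Log-likelihood Ratios}
The condition that $\mu(s)<\infty$ for some $s>0$ is absent from the statement in \cite{knm}, but the proof there relies on it: the function $\bar m(s)$ in \cite[Eq.~(54)]{knm} equals $\mu(s/M)$ and must be finite. Theorem \ref{thm} therefore covers every model that the original proof covers. In fact, it covers every model for which \eqref{bigO} is true in its full range.

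\begin{proposition}\label{prop:nec}
(a) If \eqref{bigO} holds with one constant $K$ for all $N$, $\epsilon$ and $\eta$, then $\mu(s)<\infty$ for some $s>0$.

(b) There is a model satisfying Assumption \ref{ass} in which, for every $N$ and $K$, \eqref{bigO} fails for some $\epsilon$ and $\eta$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:nec}.
\end{proof}

These failures occur only as $\epsilon\to1$. Elsewhere, the strategy behind Theorem \ref{thm} needs no exponential moment.

\begin{proposition}\label{prop:heavy}
Under Assumption \ref{ass} alone, for each $\bar\epsilon<1$ there is a constant $K$ such that \eqref{bigO} holds for all $N\ge1$, $\epsilon\le\bar\epsilon$ and $\eta>1$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:heavy}.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{sec:proof}
By Assumption \ref{ass}, $p_0$ and $p_1$ have the same null sets. The likelihoods of the first $n$ experiments under hypotheses $j$ and $0$ differ only in the factors where component $j$ was probed. Hence, for any event $E$ determined by these experiments and the agent's randomness,
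\begin{equation}\label{lr}
\Py_j[E]=\E_0\big[e^{-Z_n(j)};E\big].
\end{equation}

\subsection{Strong Converse}
The inequality of arithmetic and geometric means gives
\begin{equation*}
\sum_j\tilde\rho(j)e^{-Z_N(j)}\ge e^{-(S_N/M+d)}.
\end{equation*}
Let $q=\inv_N(\epsilon+\delta)$. For any strategy feasible in \eqref{opt}, the event $A\cap\{S_N/M+d\le q\}$ has $\Py_0$-probability at least $\delta$, by \eqref{quant}. So \eqref{lr} yields
\begin{equation*}
\phi_N\ge\E_0\big[e^{-(S_N/M+d)};A\big]\ge\delta e^{-q},
\end{equation*}
which proves \eqref{conv}.

\subsection{Strong Achievability}
Fix a threshold $a>0$. The \emph{clearing strategy} probes component $1$ until $Z_n(1)\ge a$, then component $2$ until $Z_n(2)\ge a$, and so on. It declares the system safe if and only if all $M$ components are cleared in this way by time $N$. Let $T$ be the time at which the last one is cleared, with $T=N$ if this does not happen. Probes after time $T$ are arbitrary and are ignored.

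On $A$ we have $Z_T(j)\ge a$ for every $j$. Applying \eqref{lr} to $A\cap\{T=n\}$ and summing over $n$ gives $\Py_j[A]\le e^{-a}$. Thus
\begin{equation}\label{phi}
\phi_N\le e^{-a}.
\end{equation}
To bound $\Py_0[A^c]$, we show that no component collects much more evidence than it needs.

\begin{lemma}[Overshoot]\label{lem:over}
For each $j$, $\E_0e^{s(Z_T(j)-a)}\le b^2$.
\end{lemma}
\begin{proof}
By Jensen's inequality, $\mu(s/2)\ge e^{sD/2}>1$ and $\mu(s)\ge\mu(s/2)^2$, so $b>1$. Let
\begin{equation*}
V_n\doteq\exp\big(\tfrac s2(Z_{\min(n,T)}(j)-a)\big).
\end{equation*}
At each step, $V_n$ either stays fixed or is multiplied by the independent factor $e^{s\ell_{n+1}/2}$. In particular, it is square integrable. The past determines which case occurs, and the second occurs only when $V_n<1$. In that case the conditional mean increment of $V_n^2-bV_n$ is
\begin{multline*}
(\mu(s)-1)V_n^2-b(\mu(s/2)-1)V_n\\
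=(\mu(s)-1)V_n(V_n-1)\le0.
\end{multline*}
Also $V_0^2-bV_0\le0$, because $V_0<1<b$. Therefore
\begin{equation*}
\E_0V_N^2\le b\,\E_0V_N\le b\,(\E_0V_N^2)^{1/2},
\end{equation*}
that is, $\E_0V_N^2\le b^2$.
\end{proof}

The quantity $S_T/M$ is the average of the $Z_T(j)$, so convexity and Lemma \ref{lem:over} give $\E_0e^{s(S_T/M-a)}\le b^2$. On $A^c$ we have $T=N$. By Markov's inequality, for any $x$,
\begin{align}
\Py_0[A^c]&\le\Py_0[S_N/M<a+x]+\Py_0[S_T/M\ge a+x]\notag\\
&\le\Py_0[S_N/M<a+x]+b^2e^{-sx}.\label{fa}
\end{align}
Now choose
\begin{equation*}
x=\frac1s\log\frac{b^2}\delta,\qquad a=\inv_N(\epsilon-\delta)-d-x,
\end{equation*}
so that $a$ is the right side of \eqref{ach}. If $a\le0$, then \eqref{ach} is trivial. Otherwise, \eqref{fa} and \eqref{quant} give $\Py_0[A^c]\le(\epsilon-\delta)+\delta=\epsilon$. The clearing strategy is thus feasible, and \eqref{phi} proves \eqref{ach}. This completes the proof of Theorem \ref{thm}.\hfill$\square$

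\begin{remark}
If $\ell_1\le B$ almost surely, as happens for finite alphabets, even Lemma \ref{lem:over} is unnecessary. Each $Z_T(j)$ is then below $a+B$, so $A^c\subseteq\{S_N/M<a+B\}$. Taking $a=\inv_N(\epsilon)-d-B$ gives the sharper bound
\begin{equation*}
-\log\phi_N^*\ge\inv_N(\epsilon)-d-B.
\end{equation*}
\end{remark}

\begin{remark}
The only property of the selection rule used above is that a cleared component is not probed again up to time $T$. The rule that probes the component with the least evidence also has this property. For a uniform $\tilde\rho$, this is the selection rule of \cite{knm}, which therefore attains \eqref{ach} when paired with our inference rule.
\end{remark}

\section{Conclusions}
We gave a short proof of the non-asymptotic bounds of Kartik, Nayyar and Mitra for homogeneous systems. Clearing the components in turn replaces the analysis of the posterior by a scalar overshoot estimate and makes the constants explicit. The strategy is deterministic, does not use the prior, and needs at most $M-1$ switches between components. We have not tried to optimize the coefficient of the logarithmic term.

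\appendices

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}
For $0<\delta<1/2$, take $\epsilon=1-\delta$ and $\eta=(1-\delta)/\delta$. A feasible strategy then has $\Py_0[A]\ge\delta$. With $\rho_*\doteq\min_j\tilde\rho(j)$, identity \eqref{lr} gives
\begin{equation}\label{minz}
\phi_N\ge\rho_*\,\E_0\big[e^{-\min_jZ_N(j)};A\big].
\end{equation}

(a) Let $N=1$. Some component is not probed, so $\min_jZ_1(j)\le0$ and $\phi_1^*\ge\rho_*\delta$. Then \eqref{bigO} implies $\inv_1(1-2\delta)\le K'(1+\log(1/\delta))$ for some constant $K'>0$. Since $d\ge0$,
\begin{equation*}
\Py_0\big[\ell_1>MK'(1+\log(1/\delta))\big]\le2\delta
\end{equation*}
for all $\delta<1/2$. So $\ell_1$ has an exponentially decaying upper tail, and $\mu(s)<\infty$ for small $s>0$.

(b) On $[1,\infty)$, let $p_0(y)=3y^{-4}$, and let $p_1(y)$ be proportional to $e^{-y}p_0(y)$. Then $\ell_n$ equals $Y_n$ plus a constant, and Assumption \ref{ass} holds. Fix $N$ and let $\delta\to0$; the implied constants below may depend on $N$.

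If $\min_jZ_N(j)>z>0$, then at least two of the $\ell_n$ exceed $z/N$. Under $\Py_0$ this has probability $O(z^{-6})$ as $z\to\infty$, uniformly over strategies. It is therefore at most $\delta/2$ for some $z=O(\delta^{-1/6})$. By \eqref{minz}, $\phi_N^*\ge\rho_*e^{-z}\delta/2$, and so
\begin{equation*}
-\log\phi_N^*=O(\delta^{-1/6}).
\end{equation*}
On the other hand, $S_N\ge Y_1-O(1)$ gives
\begin{equation*}
\inv_N(1-2\delta)\ge(2\delta)^{-1/3}/M-O(1).
\end{equation*}
For any $K$, these two estimates contradict \eqref{bigO} once $\delta$ is small enough.\hfill$\square$

\section{Proof of Proposition \ref{prop:heavy}}\label{app:heavy}
We use the clearing strategy again, and show that lowering its threshold by a constant compensates for the overshoots. The tools are exponential tilting, as in \cite{br}, and a smoothed local limit estimate, as in \cite{stone}. Below, $c$ and $C$ are positive constants that depend only on the model and $\bar\epsilon$, and may change from line to line. We extend $(\ell_n)$ to an infinite i.i.d.\ sequence.

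\subsection{Estimates for Tilted Walks}
For $\lambda\in[0,1]$, let $\Q_\lambda$ make the $\ell_n$ i.i.d., each with density $e^{-\lambda\ell}/\mu(-\lambda)$ relative to its law under $\Py_0$. Write $\E^\lambda$ for the corresponding expectation, and $D_\lambda$ and $\sigma_\lambda^2$ for the mean and variance of $\ell_1$.

Assumption \ref{ass} says that $(1+\ell_1^2)(1+e^{-\ell_1})$ is $\Py_0$-integrable. Hence $\mu(-\lambda)$, $D_\lambda$ and $\sigma_\lambda^2$ are continuous on $[0,1]$, and $\ell_1^2$ is uniformly integrable over the family $\Q_\lambda$. Since $\mu(-1)=1$ and $D>0$, the variable $\ell_1$ is not constant, so $\sigma_\lambda^2>0$.

The function $\log\mu(-\lambda)$ is strictly convex, vanishes at $0$ and $1$, and has derivative $-D_\lambda$. So there are $0<\lambda_0<\lambda_1<1$ with $D_{\lambda_0}=D/2$ and $D_{\lambda_1}=0$, and $\mu(-\lambda)$ is strictly decreasing on $[0,\lambda_1]$. Put
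\begin{equation*}
C_0\doteq\sigma_0/\sqrt{1-\bar\epsilon},\qquad F_\lambda(r)\doteq(1+r)e^{\lambda r}.
\end{equation*}

\begin{lemma}\label{lem:tilt}
There are $c,C,h>0$ such that the following hold for all $\lambda\in[0,\lambda_0]$.

(a) $\Q_\lambda[v\le S_n\le v+r]\le C(1+r)/\sqrt n$ for all $n\ge1$, $v\in\mathbb R$ and $r\ge0$.

(b) $\Q_\lambda[v\le S_n<v+x]\ge cx/\sqrt n$ whenever $n\ge C$, $|v-nD_\lambda|\le C_0\sqrt n$ and $2h\le x\le\sqrt n$.

(c) For $a>0$, let $R_a$ be the value of $S_n-a$ at the first time that $S_n\ge a$. Then $\E^\lambda F_\lambda(R_a)\le C$.
\end{lemma}
\begin{proof}
Let $\chi_\lambda$ be the characteristic function of $\ell_1-D_\lambda$ under $\Q_\lambda$. By uniform integrability, $\chi_\lambda(\omega)=1-\sigma_\lambda^2\omega^2/2+o(\omega^2)$ uniformly in $\lambda$. In particular, $|\chi_\lambda(\omega)|\le e^{-c\omega^2}$ on some fixed interval $[-\gamma,\gamma]$.

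Let $k$ be continuous and integrable, with Fourier transform $\hat k$ vanishing outside $[-\gamma,\gamma]$. Put $z=(v-nD_\lambda)/\sqrt n$. Fourier inversion and dominated convergence give
\begin{align}
\sqrt n\,\E^\lambda k(S_n-v)
&=\frac1{2\pi}\int\hat k\big(\tfrac\omega{\sqrt n}\big)\chi_\lambda\big(\tfrac\omega{\sqrt n}\big)^ne^{-i\omega z}\,d\omega\notag\\
&=\frac{e^{-z^2/(2\sigma_\lambda^2)}}{\sqrt{2\pi}\,\sigma_\lambda}\int k+o(1)\label{llt}
\end{align}
as $n\to\infty$, uniformly in $v$ and $\lambda$.

For (a), apply \eqref{llt} to $k_0(y)=\big(\sin(\gamma y/4)/(\gamma y/4)\big)^4$. This function is nonnegative and is at least $1/2$ on a fixed interval around $0$. Cover $[v,v+r]$ by at most $C(1+r)$ translates of that interval. Bounded values of $n$ are handled by enlarging $C$.

For (b), use $k_1(y)=(1-y^2/h^2)k_0(y)$, with $h$ so large that $\int k_1>0$. This function is integrable, its transform $\hat k_0+\hat k_0''/h^2$ vanishes outside $[-\gamma,\gamma]$, and $k_1\le\mathbf 1_{(-h,h)}$. By \eqref{llt}, for large $n$, every open interval of length $2h$ centered within $(C_0+1)\sqrt n$ of $nD_\lambda$ contains $S_n$ with probability at least $c/\sqrt n$. The interval $[v,v+x)$ contains $\lfloor x/(2h)\rfloor\ge x/(4h)$ disjoint intervals of this kind.

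For (c), Markov's inequality applied to $e^{-(\lambda_1-\lambda)S_n}$ gives
\begin{equation*}
\sum_{n\ge0}\Q_\lambda[S_n\le1]\le e\sum_{n\ge0}\Big(\frac{\mu(-\lambda_1)}{\mu(-\lambda_0)}\Big)^n\le C.
\end{equation*}
Restarting the walk at its first visit, we see that the expected number of visits to any unit interval is at most $C$. For an integer $i\ge0$, a step that reaches $[a,\infty)$ from $[a-i-1,a-i)$ is larger than both $i$ and the resulting overshoot. Hence
\begin{align*}
\E^\lambda F_\lambda(R_a)&\le C\sum_{i\ge0}\E^\lambda[F_\lambda(\ell_1);\ell_1>i]\\
&\le\frac{C\,\E_0[(1+\ell_1)^2;\ell_1>0]}{\mu(-\lambda)},
\end{align*}
which is bounded uniformly in $a$ and $\lambda$.
\end{proof}

\subsection{Feasibility of the Clearing Strategy}
Put $\delta=\epsilon/\eta$, and let $t$ be the $(\epsilon-\delta/2)$-quantile of $S_N$ under $\Py_0$. Then $\inv_N(\epsilon-\delta)\le t/M+d$, and Chebyshev's inequality gives $t\le ND+C_0\sqrt N$.

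Let $m=\lfloor N/(M-\frac12)\rfloor$. For large $N$, the ratio $t/(Mm)$ is below a fixed number smaller than $D$. Since $\mu(-1)<\infty$, the Chernoff bound for lower tails provides $c_0>0$ such that, for large $N$,
\begin{equation}\label{ld}
\Py_0[S_N\le3ND/4]+M\,\Py_0[S_m<t/M]\le e^{-c_0N}.
\end{equation}
If $N$ is below any fixed bound, or if $\delta/2\le e^{-c_0N}$, then $N=O(1+\log(1/\delta))$. The right side of \eqref{bigO} is then negative for large $K$, and there is nothing to prove. So assume that $N$ is large and that $\delta/2>e^{-c_0N}$. As $\Py_0[S_N\le t]\ge\delta/2$, inequality \eqref{ld} forces $t>3ND/4$.

Let $x\ge2h$ be a constant, to be chosen below, and put $u=t-x$. For large $N$ we have $u\ge ND/2$ and $x\le\sqrt N$. Run the clearing strategy with $a=u/M$. Let $\tau$ be the time at which component $M-1$ would be cleared if there were no deadline. Then $R\doteq S_\tau-(M-1)a$ is a sum of $M-1$ independent copies of $R_a$.

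Let $G=\{\tau\le(M-1)m\}$. Outside $G$, some component takes more than $m$ probes to clear, so $\Py_0[G^c]\le\delta/2$ by \eqref{ld}. On $G\cap A^c$ the last component is not cleared, so $S_N-S_\tau<a$, that is, $S_N<u+R$. With $E\doteq G\cap\{u\le S_N<u+R\}$, we obtain
\begin{equation}\label{split}
\Py_0[A^c]\le\Py_0[S_N<u]+\Py_0[E]+\delta/2.
\end{equation}

Choose $\lambda\in[0,\lambda_0]$ with $ND_\lambda=\min(u,ND)$, so that $|u-ND_\lambda|\le C_0\sqrt N$. On the first $N$ steps, which determine $E$, the density of $\Py_0$ relative to $\Q_\lambda$ is $we^{\lambda(S_N-u)}$, where $w\doteq e^{\lambda u}\mu(-\lambda)^N$. On $G$, at least $N/(2M)$ steps remain after $\tau$. Conditioning at time $\tau$ and using Lemma \ref{lem:tilt}(a), we get
\begin{equation*}
\Py_0[E]\le w\,\E^\lambda[e^{\lambda R};E]\le\frac{Cw}{\sqrt N}\,\E^\lambda F_\lambda(R)\le\frac{C_1w}{\sqrt N}.
\end{equation*}
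The last step uses Lemma \ref{lem:tilt}(c) and $F_\lambda(r+r')\le F_\lambda(r)F_\lambda(r')$ for $r,r'\ge0$. On the other hand, Lemma \ref{lem:tilt}(b) gives
\begin{equation*}
\Py_0[u\le S_N<t]\ge w\,\Q_\lambda[u\le S_N<u+x]\ge\frac{cxw}{\sqrt N}.
\end{equation*}
Neither $C_1$ nor $c$ depends on $x$, so we may take $x=\max(2h,C_1/c)$. Then $\Py_0[E]\le\Py_0[u\le S_N<t]$, and \eqref{split} becomes
\begin{equation*}
\Py_0[A^c]\le\Py_0[S_N<t]+\delta/2\le\epsilon.
\end{equation*}
The strategy is feasible, and \eqref{phi} yields
\begin{equation*}
-\log\phi_N^*\ge a\ge\inv_N(\epsilon-\delta)-d-x/M.
\end{equation*}
This implies \eqref{bigO}.\hfill$\square$

\end{document}
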